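# How Deeply Zeno Executions Can Nest: Sharp Bounds for Analytic Systems with Independent Frictionless Contacts

Claude

*Autonomous unpublished manuscript*

## Abstract

A hybrid model of rigid-body contact can undergo infinitely many impacts in finite time. The usual remedy restarts the execution from its limit state, but the restart times can accumulate in turn. We determine how deep this nesting can go for systems with analytic data, nondegenerate inertia, forces that do not depend on the contact mode, and $n$ independent frictionless constraints. With plastic impacts, the event times of a motion on a compact interval have order type less than $\omega^n$, and no smaller ordinal bound holds. Order type $\omega^{n-1}$ is reached, from an open set of initial states, by $n+1$ equal and perfectly inelastic beads on a line under a weak constant tension. Each of these impacts involves a single contact, and the pseudo-impulse of Johnson, Burden and Koditschek removes none of them, whatever its magnitude. General dissipative impacts allow at most one further level of nesting. For every coefficient of restitution in $(0,1)$, some system attains that level.

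## 1 Introduction

Hybrid models of robots in contact describe a motion as a sequence of smooth phases separated by events. The description is incomplete at a *Zeno time*, where infinitely many events accumulate. The self-manipulation model of Johnson, Burden and Koditschek (2016), cited below as JBK, has three defenses against this. Impacts are plastic, which excludes the bouncing ball. A *pseudo-impulse* keeps loaded contacts closed through weak impacts, which brings the rocking block to rest. Any remaining Zeno execution is restarted from its limit.

This paper asks how much those defenses achieve. The natural measure is the order type of the event times. One infinite sequence of events has type $\omega$, an infinite sequence of such sequences has type $\omega^2$, and so on. If finitely many restarts always sufficed on a bounded interval, the type would be less than $\omega^2$.

For example, place $n$ perfectly inelastic beads on a wire with small gaps between them, and strike the row with one more bead. Without applied forces there are $n$ impacts. Now add an arbitrarily weak constant tension that pulls neighbors apart. We show that for $n\ge2$ the impact times then have order type exactly $\omega^{n-1}$. Four beads already require infinitely many restarts in finite time. We also show that no system in the class considered here, with $n$ constraints and plastic impacts, nests more deeply.

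Section 2 states the assumptions. Section 3 proves the upper bound and constructs the matching examples. Section 4 discusses their scope, and Section 5 concludes. An Appendix contains three of the proofs.

### 1.1 Contributions of the Paper

All theorems concern analytic systems with nondegenerate inertia, mode-independent forces and $n$ independent frictionless constraints (Assumptions 1 and 2). A Zeno time has order at least 1, a limit of Zeno times has order at least 2, and so on (Definition 2). The results are as follows.

| Impact model | Largest order of a Zeno time | Upper bound | Example |
|---|---|---|---|
| Plastic, with any pseudo-impulse parameter $\delta_t\ge0$ | $n-1$ (no Zeno times if $n=1$) | Theorem 1 | Theorem 2 |
| Moreau's law, with any restitution $e\in(0,1)$ | $n$ | Theorem 1 | Theorem 4 |

In the worst case, then, plastic impact removes exactly one level of nesting and the pseudo-impulse removes none. The upper bound does not depend on the number of degrees of freedom. It needs no genericity, and it allows contact forces that vanish to any order. Theorem 3 shows that in the plastic case the ordinal bound $\omega^n$ is itself exact.

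The beads also settle a question in JBK, Section 4.5: a constraint with nonpositive limiting force can take part in a Zeno execution. In suitable curvilinear coordinates, they show that the two-contact truncation theorem of that paper (JBK, Theorem 11) needs an additional hypothesis (Corollary 1).

### 1.2 Reader's Guide

- Readers interested in the bead example need only Section 2 and Section 3.2.
- Readers interested in the regularity of contact motions will find the main estimate in Lemma 3.
- Readers who use the pseudo-impulse or event-driven simulation may turn to Sections 3.3, 4.2 and 4.3.

### 1.3 Relation to Prior Literature

#### 1.3.1 Continuation Beyond Zeno

Ames et al. (2006) and Or and Ames (2011) continue Lagrangian executions past a Zeno time for one constraint. JBK (Theorem 10 and Corollary 1) treat the limit state for several constraints. Dashkovskiy and Feketa (2015) add a counter for Zeno times, and Collins (2006) indexes events by countable ordinals. We are not aware of an earlier determination of which ordinals mechanical systems require. Our notion of order follows the *Fuller order* that Boarotto and Sigalotti (2019) bound for generic time-optimal control problems.

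#### 1.3.2 Analytic Unilateral Dynamics

The closest general result is due to Ballard (2000). For analytic data he proves existence and uniqueness, and shows that impacts cannot accumulate from the right. The impact times are therefore well ordered, which by itself allows any countable ordinal. His uniqueness proof compares a motion with an analytic one through an energy estimate, and Lemma 3 borrows that device. We use it on the left of an accumulation time, with a reference that passes through the limit state.

#### 1.3.3 Inelastic Collapse and Chatter

Infinitely many collisions among partially elastic particles were studied by McNamara and Young (1992), Zhou and Kadanoff (1996), and Dolmaire and Velázquez (2024). Our three-bead case is a zero-restitution relative of Zhou–Kadanoff collapse, where tangential motion plays the role of the tension. Cipra et al. (1999) study four-particle collapses made of finite bursts that alternate between the two ends of the row. In our four-bead case each burst is infinite. Baranyai and Várkonyi (2017) describe chatter of a subset of contacts, and stop the analysis at the simultaneous impact that follows. These works analyze the motion up to a first accumulation time. In our example the tension reopens every collapsed gap, so the next impact is again unambiguous and the construction can be iterated.

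## 2 Modeling Assumptions

### 2.1 Setup and Notation

The configuration $q$ lies in a manifold $\mathcal Q$ with inertia tensor $M(q)$, subject to constraints $a_j(q)\ge0$ for $j=1,\dots,n$, where $n\ge1$. For a set $I$ of constraints, write $A_I=Da_I$. The *touching set* is $K(q)=\{j:a_j(q)=0\}$. The sum of the applied, Coriolis and potential forces is $\Phi(q,\dot q)$.

**Assumption 1 (Analytic Data).** *The manifold $\mathcal Q$ and the maps $M$, $\Phi$ and $a_j$ are analytic. The tensor $M$ is positive definite, and $\Phi$ does not depend on the contact mode.*

Time-dependent forces are included by adding a free coordinate that moves at unit speed.

**Assumption 2 (Independent Frictionless Contacts).** *There are no tangential constraints, and the rows of $A_{K(q)}(q)$ are linearly independent at every $q$.*

We take compressive contact forces to be positive. In *contact mode* $I$ the dynamics are
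$$M\ddot q=\Phi+A_I^T\lambda_I,\qquad a_I(q)=0. \tag{1}$$
Put $G_I=A_IM^{-1}A_I^T$, and let $b=AM^{-1}\Phi+\dot A\dot q$ be the acceleration of the gaps $a_j$ in free motion. The contact force, plastic impulse and pseudo-impulse of a mode $J$ are
$$\lambda_J=-G_J^{-1}b_J,\qquad p_J=-G_J^{-1}A_J\dot q,\qquad \tilde p_J=-\delta_t\,G_J^{-1}A_JM^{-1}\Phi, \tag{2}$$
where $\delta_t\ge0$ is a parameter.

### 2.2 Mode Selection

We recall the switching logic of JBK (Sections 2.6, 2.7 and 3.2). The next mode $J$ is a subset of the *scope* $S=\{j\in K(q):A_j\dot q\le0\}$.

If some touching constraint has $A_j\dot q<0$, the *touchdown rule* applies. It requires, for all $k\in S$,
$$k\in J\iff (p_{J\cup\{k\}})_k\ge0\ \text{ or }\ (p_{J\cup\{k\}}+\tilde p_{J\cup\{k\}})_k\ge0, \tag{3}$$
and it requires that $J$ contain the solution for $\delta_t=0$. The velocity is then projected $M$-orthogonally onto $\ker A_J$.

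Otherwise the *force rule* applies. It requires, for all $k\in S$,
$$k\in J\iff(\lambda_{J\cup\{k\}})_k\succeq0. \tag{4}$$
Here $f\succeq0$ means that the first nonzero term of $f,\dot f,\ddot f,\dots$, if there is one, is positive.

As in JBK, executions are considered where these rules determine $J$ uniquely. A *completed execution* is an execution that is restarted from its limit state whenever transitions accumulate, transfinitely often if necessary. Existence of these limits is part of the definition. In the examples we verify it directly.

### 2.3 Motions and Zeno Order

The upper bound uses only the following properties of an execution.

**Definition 1.** A *motion* is a continuous curve $q:[0,T]\to\{a\ge0\}$ for which there is a closed well-ordered set $\mathcal T\subset[0,T]$, containing $0$ and $T$, such that:

- **(M1)** On the closed interval between consecutive points of $\mathcal T$, $q$ solves (1) in some mode $I$, with $\lambda_I\ge0$.
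- **(M2)** The right velocity $\dot q^+$ has a left limit $\dot q^-(t)$ at every $t\in(0,T]$.
- **(M3)** At each $t\in(0,T)$, $M(\dot q^+-\dot q^-)=A^Tp$ for some $p$ supported on the touching set, and the jump does not increase the kinetic energy.

The motion is *plastic* if in addition:

- **(M4)** Whenever the touching set at $t\in(0,T)$ is a single constraint $j$, we have $\dot a_j^+(t)=0$.

We put no sign condition on $p$, because rule (3) can retain a contact by a negative impulse.

Write $K(t)=K(q(t))$. For $t>0$ define the *resting set*
$$Z(t)=\{j:a_j(t)=0,\ \dot a_j^-(t)=0\}.$$

**Definition 2.** A time $t$ is an *event time* if $K$ is constant on no neighborhood of $t$ in $[0,T]$. Let $E^{(0)}=E$ be the set of event times, and let $E^{(r+1)}$ be the set of accumulation points of $E^{(r)}$. For $r\ge1$, a point of $E^{(r)}$ is a *Zeno time of order at least $r$*.

The next two lemmas are proved in Appendix A.

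**Lemma 1.** *For every $\delta_t\ge0$, a completed execution on $[0,T]$ is a plastic motion. Its transitions in $(0,T)$ occur at event times.*

**Lemma 2.** *Every motion has the following properties.*

1. *Let $g$ be right-continuous on an interval, with $\dot g\le0$ off $\mathcal T$ and with left limits $g(t^-)\ge g(t)$ on $\mathcal T$. Then $g$ is nonincreasing.*
2. *If $t\in(0,T)$ and $K(t)=Z(t)$, then the velocity does not jump at $t$.*
3. *For $t>0$, we have $K(s)\subseteq Z(t)$ for all $s<t$ close enough to $t$.*
4. *The set $E$ is closed and well ordered, and contains every time at which the velocity jumps. If $E^{(r)}=\varnothing$ with $r\ge1$, then $E$ has order type less than $\omega^r$.*

## 3 Nested Zeno Executions

### 3.1 The Upper Bound

The key fact is that the constraints which come to rest at a Zeno time cannot all have been at rest together shortly before it.

**Lemma 3.** *Under Assumptions 1 and 2, let $t^*$ be a Zeno time of a motion, and put $Z=Z(t^*)$. Then $Z\ne\varnothing$, and no $t_0<t^*$ sufficiently close to $t^*$ satisfies*
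$$a_Z(t_0)=0,\qquad \dot a_Z^+(t_0)=0. \tag{5}$$

*Proof.* By Lemma 2(3), only constraints in $Z$ touch on a left neighborhood of $t^*$. Events accumulate there, so $Z\neq\varnothing$. We work on this neighborhood and shrink it as needed. The constants $C,c>0$ below may change from line to line, but do not depend on $t_0$.

*Coordinates.* Choose analytic coordinates $q=(a,y)$ near $q(t^*)$, where now $a=(a_j)_{j\in Z}$. Let $u=\dot a^+$, let $\pi$ be the $y$-component of the momentum $M\dot q^+$, and put $\xi=(a,y,\pi)$. Since $M$ is positive definite, $(\xi,u)$ are analytic coordinates for the state. Contact forces and impulses do not act on $\pi$. Hence $\xi$ is continuous, and off $\mathcal T$,
$$\dot\xi=X(\xi,u),\qquad H(\xi)\dot u=h(\xi,u)+\lambda,\qquad \lambda\ge0,\qquad u^T\lambda=0. \tag{6}$$
Here $H=G_Z^{-1}$ is positive definite, and $X$, $H$ and $h$ are analytic. At a jump, (M3) gives
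$$H\Delta u=p,\qquad \Delta(u^THu)=(u^++u^-)^Tp=\Delta(\dot q^TM\dot q)\le0. \tag{7}$$
As $t\uparrow t^*$, the state $(\xi,u)$ tends to a limit $(\xi^*,0)$.

*An analytic reference.* Let $\xi_0$ solve $\dot\xi_0=X(\xi_0,0)$ with $\xi_0(t^*)=\xi^*$. Put $H_0=H(\xi_0)$ and $h_0=h(\xi_0,0)$. For each $t$, the problem
$$H_0\gamma=h_0+\mu,\qquad \gamma\ge0,\qquad\mu\ge0,\qquad\gamma^T\mu=0 \tag{8}$$
has a solution, obtained by minimizing $\frac12\gamma^TH_0\gamma-h_0^T\gamma$ over $\gamma\ge0$.

Choosing for each $j$ which of $\gamma_j$ and $\mu_j$ vanishes gives finitely many candidate solutions, each analytic near $t^*$. One of them is nonnegative along a sequence increasing to $t^*$. By analyticity it is nonnegative on a whole left neighborhood. Fix this candidate. For every $j$, either $\gamma_j\equiv0$ or $\mu_j\equiv0$. Moreover
$$\dot\mu_j\le C\mu_j. \tag{9}$$
This is clear if $\mu_j(t^*)>0$. Otherwise $\mu_j$ is nonincreasing just before $t^*$.

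*An energy estimate.* Suppose that (5) holds. Put $\tau=t^*-t_0$ and $U=\sup_{[t_0,t^*)}|u|$. Gronwall's inequality, applied backward from $t^*$, gives
$$|\xi-\xi_0|\le C\tau U\quad\text{on }[t_0,t^*). \tag{10}$$
Let $L$ be any subset of $\{j:\gamma_j\not\equiv0\}$. Let $\gamma^L$ agree with $\gamma$ on $L$ and vanish elsewhere. Define
$$\bar u(t)=\int_{t_0}^t\gamma^L,\qquad z=u-\bar u,\qquad V=\tfrac12z^THz+\mu^Ta,\qquad R_L=U+\sup_{[t_0,t^*]}|\gamma-\gamma^L|.$$
Then $\bar u\ge0$, $\bar u^T\mu=0$, $V\ge c|z|^2$ and $V(t_0)=0$. By (6) and (8),
$$H\dot z=\lambda-\mu+d,\qquad d=(h-h_0)+(H_0-H)\gamma^L+H_0(\gamma-\gamma^L),$$
and $|d|\le CR_L$ by (10). Using (9), we obtain off $\mathcal T$
$$\dot V=-\bar u^T\lambda+z^Td+\tfrac12z^T\dot Hz+\dot\mu^Ta\le C\big(V+R_L\sqrt V\big).$$
At a jump, (7) gives $\Delta V\le-\bar u^Tp$. The right side vanishes unless a constraint in $L$ is touching.

Call a jump *exceptional* if a constraint in $L$ touches at that time. For $\epsilon>0$, apply Lemma 2(1) to
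$$e^{-C(t-t_0)}\sqrt{V+\epsilon}-CR_L(t-t_0),$$
and let $\epsilon\to0$. As long as $(t_0,t]$ contains no exceptional jump, this gives
$$|u(t)-\bar u(t)|\le CR_L\,(t-t_0). \tag{11}$$

*First application.* Take $L=\varnothing$, so that no jump is exceptional. Then (11) gives $U\le C\tau(U+\sup|\gamma|)$. For small $\tau$ it follows that
$$U\le C\tau\sup_{[t_0,t^*]}|\gamma|. \tag{12}$$
If $\gamma\equiv0$, then $U=0$ and $K\equiv Z$ on $(t_0,t^*)$. This contradicts the accumulation of events.

*Second application.* Suppose $\gamma\not\equiv0$. Let $k\ge0$ be the least order of vanishing of its components at $t^*$, and let $L\neq\varnothing$ be the set of components of that order. By (12), $R_L\le C\tau^{k+1}$. For $j\in L$,
$$\bar u_j(t)\ge c\int_{t_0}^t(t^*-s)^k\,ds\ge\frac{c}{k+1}\,\tau^k(t-t_0).$$
Let $t_1$ be the first exceptional jump time in $(t_0,t^*)$, or $t^*$ if there is none. This is well defined because $\mathcal T$ is well ordered. For small $\tau$, (11) gives
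$$u_j(t)\ge\Big(\frac c{k+1}-C\tau\Big)\tau^k(t-t_0)>0\qquad(j\in L,\ t_0<t<t_1).$$
Thus $a_j(t_1)>0$ for every $j\in L$. This is impossible at an exceptional jump. It is also impossible at $t^*$, since $L\subseteq Z(t^*)$. ∎

**Theorem 1.** *Under Assumptions 1 and 2, let $t^*$ be a Zeno time of order at least $r$ in a motion. Then $|Z(t^*)|\ge r$. If the motion is plastic, then $|Z(t^*)|\ge r+1$.*

*Consequently the event times of a motion have order type less than $\omega^{n+1}$, and those of a plastic motion have order type less than $\omega^n$. The latter bound holds for the transition times of every completed execution on $[0,T]$, for every $\delta_t\ge0$.*

*Proof.* For $t<t^*$ close to $t^*$ we have $Z(t)\subseteq K(t)\subseteq Z(t^*)$. If $Z(t)=Z(t^*)$, then the velocity does not jump at $t$, by Lemma 2(2). Hence (5) holds at $t$, contrary to Lemma 3. Therefore
$$Z(t)\subsetneq Z(t^*)\quad\text{for all }t<t^*\text{ close to }t^*. \tag{13}$$

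Lemma 3 gives $|Z(t^*)|\ge1$. Suppose the motion is plastic and $Z(t^*)=\{j\}$. The touching set at an event time is nonempty, so it equals $\{j\}$ at every event shortly before $t^*$. By (M4), each such event satisfies (5), again a contradiction. This proves both claims for $r=1$.

A time of order at least $r+1$ is a limit from the left of times of order at least $r$. So (13) completes the induction. The statements on order types follow from $|Z(t^*)|\le n$ and Lemmas 1 and 2(4). ∎

### 3.2 Beads Under Tension

Consider unit masses at $x_0\le\dots\le x_n$, with gaps $a_j=x_j-x_{j-1}$ and applied forces $F_j(t)$. The free acceleration of gap $j$ is $b_j=F_j-F_{j-1}$.

**Lemma 4.** *At any state where all $b_j>0$, and for any $\delta_t\ge0$, the touchdown rule has the unique solution $J=S$ and the force rule has the unique solution $J=\varnothing$.*

*Proof.* The matrix $G$ has $2$ on the diagonal and $-1$ beside it. Each $G_J$ equals $2(\mathrm{Id}-B_J)$, where $B_J$ is entrywise nonnegative with spectral radius less than 1. By the Neumann series, $G_J^{-1}$ is entrywise nonnegative with positive diagonal. So (2) gives $p_J\ge0$ and $\lambda_J<0$ for every nonempty $J\subseteq S$. The right side of (3) is therefore always true, and that of (4) is always false. ∎

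At a single-contact impact, the two beads thus take their mean velocity and are released at once. Beads that come together at a Zeno time are also released at once.

**Definition 3.** Take $m+1$ consecutive beads, renumber them $0,\dots,m$ from either end, and let $a_j$ be the gap between beads $j-1$ and $j$. The group is *merged* if all $a_j$ and $\dot a_j$ vanish. It is in a *strike of size $m$* with parameters $\tau,w>0$ if, just before an impact,
$$a_1=0,\quad \dot a_1=-w,\qquad \tfrac12\tau^2\le a_j\le2\tau^2,\quad|\dot a_j|\le3\tau\quad(2\le j\le m). \tag{14}$$

Suppose that $1\le b_j\le3$. If a merged group moves freely for a time $\tau$, its gaps lie in $[\frac12\tau^2,\frac32\tau^2]$ and their rates lie in $[\tau,3\tau]$. A neighbor that hits the group at that moment therefore produces a strike. The next lemma shows that a fast strike in turn produces a merged group.

**Lemma 5.** *For each $m\ge1$ there are $\epsilon_m,C_m>0$ with the following property. Suppose that $1\le b_j(t)\le3$, and that an isolated group is in a strike of size $m$ at time $0$, with $\tau\le\epsilon_mw$. Then the group merges at a time $T\le C_m\tau^2/w$. Its impact times in $[0,T]$ have order type $\omega^{m-1}$, and exactly one gap is closed at each impact.*

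*Proof.* For $m=1$ the first impact merges the group. Let $m\ge2$, and assume the lemma for smaller sizes.

Reflect the line if necessary, so that bead 0 is on the left. Divide times and velocities by $w$, and lengths by $w^2$. This preserves accelerations and changes the parameters to $(\eta,1)$, where $\eta=\tau/w$ is small. Implied constants below depend only on $m$.

Use the frame that follows the free motion of bead 1. All forces are then at most $3m$ in magnitude. Initially bead 0 has velocity 1, and the others have velocity $O(\eta)$. Impacts replace two velocities by their mean. Hence for times $O(\eta^2)$:

- (i) All speeds are $O(1)$.
- (ii) A bead that has not been hit has velocity $O(\eta)$, so a gap between two such beads changes by $O(\eta^3)$.
- (iii) Until bead $k+1$ is hit, beads $0,\dots,k$ have total momentum $1+O(\eta)$.

*One round.* We claim that for $1\le k\le m-1$ there is a time $s_k=O(\eta^2)$ at which beads $0,\dots,k$ are merged, the others have not been hit, and
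$$\tfrac13\eta^2\le a_{k+1}\le3\eta^2.$$
The first impact gives this for $k=1$, with $s_1=0$.

Suppose it holds for $k$. By (ii) and (iii), gap $k+1$ closes at speed $1/(k+1)+O(\eta)$. It vanishes after a further positive time $\tau_k=O(\eta^2)$. Meanwhile gaps $1,\dots,k$ open, and the gaps beyond $k+1$ stay positive by (ii). So beads $k+1,k,\dots,0$, in that order, are in a strike of size $k+1$ with parameters
$$\tau_k=O(\eta^2),\qquad w_k=\frac1{k+1}+O(\eta). \tag{15}$$

If $k\le m-2$, the inductive hypothesis applies to this strike for small $\eta$. In isolation, these beads merge within time $O(\eta^4)$, through impacts of order type $\omega^k$. When the strike begins, gap $k+2$ is within $O(\eta^3)$ of its initial value. By (i), it changes by only $O(\eta^4)$ during the strike. It therefore stays in $[\frac13\eta^2,3\eta^2]$, and the remaining beads do not interfere. This proves the claim for $k+1$.

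If $k=m-1$, then (15) is a new strike of size $m$, from the opposite end. Call the interval from time 0 up to, but excluding, this strike a *round*. Its impacts have order type
$$1+\omega+\dots+\omega^{m-2}=\omega^{m-2},$$
and exactly one gap is closed at each of them.

*Iteration.* Return to the original units. A round lasts at most $C\eta^2w$, and during it the gaps are $O(\eta^2w^2)$ and their rates are $O(w)$. For small $\eta$, (15) shows that the new parameters $(\tau',w')$ satisfy
$$\eta'=\tau'/w'\le C\eta^2,\qquad 0<w'\le\tfrac23w. \tag{16}$$
Choose $\epsilon_m$ small enough for all the preceding steps, and with $C\epsilon_m\le\frac12$. Then $\eta'\le\eta$, so rounds follow one another indefinitely. Their total duration is at most $3C\eta^2w=3C\tau^2/w$.

The gaps and their rates tend to zero, while the center of mass moves smoothly. The state therefore converges to a merged one. The impacts have order type $\omega^{m-2}\cdot\omega=\omega^{m-1}$. ∎

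**Theorem 2.** *Let $n\ge2$, and let the forces be the constants $F_j=2\beta j$, with $\beta>0$. Suppose bead 0 hits bead 1 at speed $w$ while beads $1,\dots,n$ are at rest with equal gaps $\ell>0$, where $\beta\ell\le\epsilon_n^2w^2$. Then the completed execution exists for all time and is the same for every $\delta_t\ge0$. Its impact times have order type exactly $\omega^{n-1}$, and their supremum is a Zeno time of order $n-1$. Each impact involves a single contact.*

*The same conclusions hold for a nonempty open set of initial states.*

*Proof.* Divide lengths by $\beta$. Then $b_j=2$, and the initial state is a strike with parameters $(\sqrt{\ell/\beta},\,w/\beta)$. Lemmas 4 and 5 apply. After the merge all gaps grow forever, so there are no further impacts.

The strict forms of (14) and of the smallness condition in Lemma 5 define a nonempty relatively open subset of the hypersurface $a_1=0$. The free flow crosses it transversally. Flowing it backward for short times gives the open set of initial states. ∎

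A periodic force can repeat the collapse. This shows that the ordinal in Theorem 1 is exact for plastic impacts.

**Theorem 3.** *For every $n\ge1$ there is a system with $n$ constraints, satisfying Assumptions 1 and 2, and a completed execution, the same for every $\delta_t\ge0$, whose impact times in $[0,k+\frac18]$ have order type $\omega^{n-1}\cdot k$ for every integer $k\ge1$. Hence no ordinal below $\omega^n$ bounds the order type for all plastic motions.*

*Proof.* Fix a smooth function $\Gamma$ on $[0,\frac54]$ that vanishes on $[0,\frac14]$, is positive on $(\frac14,1)$, and equals $1-t$ on $[\frac34,\frac54]$. Then $\Gamma''$ extends to a smooth 1-periodic function $\psi$ that vanishes within $\frac14$ of the integers. For a large constant $W$, choose a 1-periodic trigonometric polynomial $b_1$ with
$$|b_1-2-W\psi|\le1,$$
and put $b_j=2$ for $j\ge2$. These accelerations come from analytic forces. Within $\frac14$ of the integers, all $b_j$ lie in $[1,3]$.

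Suppose the beads are merged at a time $t_0\in[0,\frac18]$. In the free motion that follows,
$$a_1=W\Gamma+g,\qquad 1\le\ddot g\le3,\qquad g(t_0)=\dot g(t_0)=0.$$
On $(t_0,\frac54]$ we have $0<g<3$ and $0<\dot g<4$. So $a_1$ first vanishes at a time $t_1\in(1,1+3/W)$, with closing speed at least $W-4$. The other gaps equal $(t_1-t_0)^2$, with rates $2(t_1-t_0)$. This is a strike of size $n$ with $\tau=t_1-t_0\le2$.

For large $W$, Lemma 5 merges the beads before time $\frac98$, while all $b_j$ are still in $[1,3]$. The argument then repeats by periodicity. Start with the beads merged at time 0. The last statement follows because $\sup_k\omega^{n-1}\cdot k=\omega^n$. ∎

### 3.3 Effect of the Pseudo-Impulse

Theorem 11 of JBK concerns Zeno executions with two constraints and $\delta_t>0$. It asserts that every component of $\tilde p_{\bar Z}$ is nonpositive at the limit, where $\bar Z$ is the set of constraints visited infinitely often. Section 4.5 of that paper leaves open whether a constraint with this sign can take part in a Zeno execution at all. In fact both signs occur.

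**Corollary 1.** *Let $n\ge2$ and $\delta_t>0$. At the last Zeno time in Theorem 2, $\bar Z$ consists of all $n$ constraints, and every component of $\lambda_{\bar Z}$ and of $\tilde p_{\bar Z}$ is negative. After adding one free coordinate and making a polynomial change of coordinates, the beads move in the same way and every component of $\tilde p_{\bar Z}$ is positive.*

*Proof.* Any two consecutive rounds contain impacts at all gaps. In Cartesian coordinates $\dot A=0$, so
$$\tilde p_{\bar Z}/\delta_t=\lambda_{\bar Z}=-2\beta G^{-1}\mathbf 1<0,$$
where $\mathbf 1$ is the vector of ones.

Now add a free unit mass $y$ with $\dot y=1$, and use coordinates $(\zeta,y)$ defined by $x_j=\zeta_j+2\beta jy^2$. Then $a_j=\zeta_j-\zeta_{j-1}+2\beta y^2$, so $\dot A\dot q=4\beta\mathbf 1$. The quantities $G$, $b$, $\lambda_J$ and $p_J$ do not depend on coordinates. Lemma 4 used only these, so the execution is unchanged. However,
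$$\tilde p_{\bar Z}/\delta_t=-G^{-1}(b-\dot A\dot q)=2\beta G^{-1}\mathbf 1>0.\qquad∎$$

For $n=2$ the second example is an ordinary Zeno execution, so Theorem 11 of JBK fails as printed. Its proof uses the pseudo-impulse to retain one contact while the other is struck. That requires the first contact to be closed at the time. This is true of the rocking block that motivates the theorem, but it is never true here.

### 3.4 Partially Elastic Impacts

The impact law of Moreau (1988) with coefficient of restitution $e$ is
$$\dot q^+=-e\,\dot q^-+(1+e)\,\Pi(\dot q^-), \tag{17}$$
where $\Pi$ is the $M$-orthogonal projection onto the cone $\{v:A_{K(q)}v\ge0\}$. It satisfies (M3) for $0\le e\le1$. The extra level that Theorem 1 allows for non-plastic impacts does occur.

**Theorem 4.** *For every $n\ge1$ and $e\in(0,1)$, there are a constant force and $n$ independent linear constraints in $\mathbb R^n$ for which a unit point mass has a motion, obeying (17), whose impact times have order type $\omega^n$. Their supremum is a Zeno time of order $n$.*

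The construction is a hierarchy of bouncing balls. Each landing in one coordinate launches the coordinates below it, and these settle before the next landing. The details are in Appendix B.

## 4 Discussion

### 4.1 The Base Assumptions

Theorem 1 fails for merely smooth forces, even with one constraint. The reason is the availability of flat bump functions, which also underlie the non-uniqueness example of Schatzman (1978).

Take any compact well-ordered set $\mathcal T\subset[0,1]$ containing 0 and 1. Between consecutive points $s$ and $s+\ell$, put
$$x(t)=\exp(-1/\ell)\,\Gamma\big((t-s)/\ell\big),$$
with $\Gamma$ as in Theorem 3. Apply the force $\ddot x$ on these intervals, and zero force on $\mathcal T$. This force is a sum of bumps whose $C^r$ norms are summable for every $r$, so it is smooth. The curve $x\ge0$ is a plastic motion with an impact at the end of each interval. Thus no countable ordinal bounds the smooth case.

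We make no claim about friction, massless limbs, dependent constraints or mode-dependent forces. The proof of Lemma 3 uses the absence of each.

### 4.2 Pseudo-Impulse

The bead execution does not depend on the form of rule (3). It arises under any switching logic that treats single-contact impacts plastically, changes velocities only at impacts, and releases contacts that are under tension.

The true limiting contact forces in this example are all negative. We leave open whether the pseudo-impulse excludes Zeno executions with many flat constraints when all limiting forces are positive.

### 4.3 Time Domains and Simulation

An ordinal below $\omega^n$ is described by $n$ nonnegative integers. Under Assumptions 1 and 2, Theorem 1 shows that $n$ lexicographically ordered counters suffice to index the events of a plastic motion. Theorem 3 shows that $n-1$ do not. In particular, a time domain with one counter for jumps and one for Zeno times is exhausted in finite time by four beads.

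By (16), the durations of successive rounds decay at least doubly exponentially. A simulation with a fixed event tolerance can therefore resolve only the first few rounds. A short list of computed events is weak evidence that the exact execution has finitely many.

## 5 Conclusion

For analytic systems with nondegenerate inertia, mode-independent forces and independent frictionless contacts, each level of Zeno nesting requires one more resting contact. With $n$ constraints, the largest order is $n-1$ for plastic impacts and $n$ for partially elastic ones. The plastic maximum is attained by a row of beads under constant forces, for every value of the pseudo-impulse parameter. Continuation through Zeno limits is therefore a transfinite process, but its depth is bounded by the number of contacts.

## Appendix

### A Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Let $\mathcal T$ consist of $0$, $T$, the transition times and their limits. It is closed and well ordered by construction. Between transitions the mode satisfies (4), which gives (M1). Property (M2) is part of the definition of a completed execution.

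There are at most two transitions at one instant (JBK, Theorem 8). Each is an $M$-orthogonal projection onto $\ker A_J$ for a set $J$ of touching constraints, which gives (M3). If a single constraint $j$ touches and is approaching, then $p_{\{j\}}>0$ and (3) selects $J=\{j\}$. If it is not approaching, its velocity is zero and is not changed. This gives (M4).

Finally, suppose that $K$ is constant near $t$. Then there is no touchdown near $t$, and the scope equals $K$. A constraint omitted by (4) has a separation acceleration whose first nonzero derivative is positive (JBK, Theorem 1), so it would open immediately. Hence (4) selects $K$ at all nearby times, and there is no transition at $t$. ∎

*Proof of Lemma 2.*

(1) Fix $s$. Transfinite induction along $\mathcal T$ shows that $g(t)\le g(s)$ for all $t\ge s$. The derivative condition handles each interval between consecutive points, and the left-limit condition handles each point of $\mathcal T$. In particular, let $f$ be continuous, with bounded continuous derivative off $\mathcal T$. Applying the result to $\pm(f-\int\dot f)$ shows that $f$ is an integral of its derivative.

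(2) Here $p^TA\dot q^-=0$, so $|\dot q^+|_M^2=|\dot q^-|_M^2+|\Delta\dot q|_M^2$. By (M3), $\Delta\dot q=0$.

(3) If $j\notin Z(t)$, then either $a_j(t)>0$, or $a_j(t)=0$ and $\dot a_j^-(t)<0$. In both cases $a_j>0$ just before $t$.

(4) The complement of $E$ is open. By (M1), each $a_j\circ q$ is analytic on some interval $[t,t']$ to the right of any $t<T$. So $K$ is constant just to the right of $t$. Hence $E$ contains no infinite decreasing sequence and is well ordered. At an interior time outside $E$ we have $K(t)=Z(t)$, so there is no jump by (2).

A nonempty compact well-ordered subset of $\mathbb R$ is homeomorphic to an ordinal interval $[0,\alpha]$. If $\alpha\ge\omega^r$, then the point $\omega^r$ lies in its $r$th derived set. So $E^{(r)}=\varnothing$ forces $\alpha+1<\omega^r$. ∎

### B Proof of Theorem 4

Define
$$c=\sqrt{e/6},\qquad \rho=\frac{e-c^2}{1+c^2},\qquad\sigma=\frac{c(1+e)}{1+c^2},\qquad\theta=\min\Big\{1,\frac{\rho(1-e)}{4\sigma}\Big\}.$$
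Then $0<\rho<e$ and $c\sigma<\rho/2$. For $y\in\mathbb R^n$, impose
$$a_1=y_1\ge0,\qquad a_j=y_j+c\,y_{j-1}\ge0\quad(2\le j\le n).$$
Apply the constant force $-\phi_j$ to $y_j$, where $\phi_j=\theta^j$. Let $\Sigma_m$ be the system formed by the first $m$ coordinates and constraints, and write $\mathbf e_j$ for the coordinate vectors.

In $\Sigma_m$, put $f_m=\phi_m$ and $f_j=\phi_j-cf_{j+1}$ for $j<m$. Downward induction gives $0<f_j\le\phi_j$. The potential energy is
$$\sum_{j\le m}\phi_jy_j=\sum_{j\le m}f_ja_j\ge0.$$
So the origin is an equilibrium with positive contact forces $f_j$. Also, a motion that starts at the origin never exceeds its initial speed.

*Claim.* Started at the origin with velocity $v\mathbf e_m$, where $v>0$, the system $\Sigma_m$ has a motion that comes to rest at the origin within time $2v/(\phi_m(1-e))$, through impacts of order type $\omega^m$.

For $m=1$ this is the bouncing ball. Let $m\ge2$. During the first flight of $y_m$, the lower coordinates stay at rest. Consider any landing at the origin with velocity $-w\mathbf e_m$. The projection of this velocity onto the half-space $\dot a_m\ge0$ is
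$$-w\mathbf e_m+\frac{w}{1+c^2}(\mathbf e_m+c\,\mathbf e_{m-1}).$$
This vector satisfies all the other velocity constraints, so it is the projection onto the whole cone. By (17),
$$\dot y^+=\rho w\,\mathbf e_m+\sigma w\,\mathbf e_{m-1}.$$

While $a_m>0$, the lower coordinates evolve as $\Sigma_{m-1}$. By induction they come to rest within time $T'=2\sigma w/(\phi_{m-1}(1-e))$, through impacts of order type $\omega^{m-1}$. Their speed is at most $\sigma w$. The choice of $\theta$ gives $\phi_mT'\le\rho w/2$, so throughout that time
$$\dot a_m\ge\rho w-\phi_mT'-c\sigma w>0.$$
Thus constraint $m$ does stay open. The coordinate $y_m$ then completes its parabola and lands with velocity $-\rho w\mathbf e_m$, and the argument repeats.

The flights have total duration
$$\frac{2v}{\phi_m(1-\rho)}\le\frac{2v}{\phi_m(1-e)},$$
and the state tends to rest at the origin. The impacts have order type $(1+\omega^{m-1})\cdot\omega=\omega^m$. This proves the claim, and the case $m=n$ is the theorem. ∎
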